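\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\stwo}{\ensuremath{\Sigma_2^p}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\pref}{\succ}
\newcommand{\revnot}[1]{\overleftarrow{#1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\SB}{\textsc{Shift Bribery}}

\title{Approximability of Shift Bribery in\\ Chamberlin-Courant Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
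\maketitle

\begin{abstract}
In the \SB{} problem we pay voters to rank a preferred candidate higher, so that this candidate joins a winning committee. Under the Chamberlin-Courant (CC) rules the problem inherits the hardness of winner determination. We study how well it can be approximated once this obstacle is removed. For $m$ candidates and each fixed committee size $k\ge2$, we show that, unless $\p=\np$, the polynomial-time approximation threshold is $k\ln m$ for Borda-CC and $(k-1)\ln m$ for Approval-CC (where the number $t$ of approved positions is part of the input). If $k$ is part of the input, then the problem is $\stwo$-complete and $\stwo$-hard to approximate within $k^{1-\varepsilon}$, both for Borda-CC and for $t$-Approval-CC with each fixed $t\ge2$. Finally, we give a randomized algorithm with a SAT oracle that finds a $\rho$-approximation in time $m^{O(k/\rho)}$ times a polynomial. Assuming a second-level analogue of the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for Borda-CC and Approval-CC. The algorithms allow arbitrary prices and the lower bounds hold for unit prices.
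\end{abstract}

\section{Introduction}

We study the approximability of campaign management in committee elections held under the Chamberlin-Courant (CC) rules~\cite{CC83}. These rules evaluate a committee by how highly each voter ranks his or her favorite member, using either Borda scores or $t$-Approval scores. A campaign is modeled by the \SB{} problem. We may move a preferred candidate $p$ up in the votes, each move has a price, and we look for the cheapest way to put $p$ into a winning committee. The optimal cost also measures how close $p$ came to being elected~\cite{FST17}, so even an estimate of it is useful.

For single-winner scoring rules such estimates are easy to get. Elkind et al.~\cite{EFS09}, who introduced the problem, solved it in polynomial time for $t$-Approval. Elkind and Faliszewski~\cite{EF10} gave a $2$-approximation for all scoring rules, and Faliszewski, Manurangsi, and Sornat~\cite{FMS21} improved it to a polynomial-time approximation scheme (PTAS).

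The multiwinner case was first studied by Bredereck, Faliszewski, Niedermeier, and Talmon~\cite{BFNT16}. For the CC rules they gave fixed-parameter algorithms and approximation schemes for elections with few candidates or few voters. One of these solves an integer linear program with a constraint for each competing committee. They also showed that Borda-CC inherits W[1]-hardness for the number of voters from the Borda rule, and that both CC rules inherit $\np$-hardness from winner determination~\cite{PRZ08,BL11}, even if no shifts are allowed. Sonar, Dey, and Misra~\cite{SDM20} later proved that membership in a winning CC committee is $\Theta_2^p$-complete, which raises the latter bound to $\Theta_2^p$.

These lower bounds leave open whether good campaigns can be found by someone who is able to compute the winners. This is the situation when the committee is small, or when we have access to a SAT solver. The results above are consistent with a PTAS in the first case and with an exact polynomial-time algorithm in the second. Our main findings, for $m$ candidates and committee size $k$, are the following (see also Table~\ref{tab}).

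\begin{enumerate}
\item Each seat adds $\ln m$ to the approximation ratio. For each fixed $k\ge2$, ratio $k\ln m+2$ is achievable in polynomial time for Borda-CC, whereas ratio $(1-\varepsilon)k\ln m$ is $\np$-hard. The same holds for approval scores, with $k-1$ in place of $k$, when $t$ is part of the input.

\item If $k$ is part of the input, then \SB{} is $\stwo$-complete and $\stwo$-hard to approximate within $k^{1-\varepsilon}$. This holds for Borda-CC and for $t$-Approval-CC with each fixed $t\ge2$.

\item With a SAT oracle and randomization, each integer ratio $\rho\le k$ is achievable in time $m^{O(k/\rho)}$ times a polynomial. Under a second-level analogue of the Exponential Time Hypothesis (Hypothesis~\ref{hyp}), the exponent is optimal up to a constant factor for Borda scores, and for approval scores with $t$ in the input.
\end{enumerate}

The difference from the single-winner case has a simple source. If a voter already has a better representative in $p$'s committee, then shifting $p$ may add nothing to the score of this committee, but it can still hurt the competing ones. We thus face a covering problem over roughly $m^k$ committees.

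Our proofs build on work about covering problems. For the first result we adapt the \textsc{Set Cover} reductions of Lund and Yannakakis~\cite{LY94}, Feige~\cite{Fei98}, and Moshkovitz~\cite{Mos15}. The new steps are to spread one element of the universe over all the seats, and to express the resulting instance with Borda scores exactly, using few additional candidates. The gap in the second result is transferred from the work of Umans~\cite{Uma99} and Ta-Shma, Umans, and Zuckerman~\cite{TUZ07}. The lower bound in the third one needs a new gap construction, in which the number of seats is linear in the ratio. Hardness at the second level is also known for other problems in social choice; see, e.g., the works of Fitzsimmons et al.~\cite{FHHN19} on control and of de Haan~\cite{Haa16} on judgment aggregation.

\section{Preliminaries}

\noindent\textbf{Elections and Voting Rules.}\quad
We write $[n]$ for $\{1,\dots,n\}$. An election has $m$ candidates and $n$ voters, and each voter ranks all the candidates. A set $A$ written within a ranking stands for its members in a fixed order, and $\revnot{A}$ stands for the reverse order. A \emph{committee} is a set of $k$ candidates. A voter's \emph{representative} in a committee is the member that he or she ranks highest.

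Suppose that a voter's representative is in position $i$. Under \emph{Borda-CC} this voter gives the committee $m-i$ points. Under \emph{$t$-Approval-CC} the voter gives it one point if $i\le t$ and none otherwise; we say that the voter \emph{approves} his or her top $t$ candidates. The committees with the highest total score win. We write \emph{Approval-CC} when $t$ is part of the input.

\medskip
\noindent\textbf{Complexity and Approximation.}\quad
We write $|I|$ for the size of an instance $I$. A minimization problem is \emph{hard to approximate within $\alpha$} if it is hard, given $I$ and $B$, to distinguish $\opt(I)\le B$ from $\opt(I)>\alpha B$. Randomized algorithms must succeed with probability at least $2/3$. The running time of an algorithm with a SAT oracle includes the time for writing the queries. If a $\stwo$-hard problem has a randomized polynomial-time algorithm with a SAT oracle, then the polynomial hierarchy collapses.

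Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor}, and no other results, use the following assumption. It lifts the Exponential Time Hypothesis~\cite{IP01} by one level; de Haan and Szeider~\cite{HS17} use assumptions of a similar kind.

\begin{hypothesis}\label{hyp}
There is a $\gamma>0$ such that no randomized algorithm with a SAT oracle solves the following problem in time $O(2^{\gamma N})$: given a 3-CNF formula $\varphi(x,y)$ with $|x|=|y|=N$, decide whether $\varphi(x,\cdot)$ is unsatisfiable for some $x$.
\end{hypothesis}

\section{Shift Bribery}

We use the model of Bredereck et al.~\cite{BFNT16}. A \emph{shift action} $\vec s=(s_v)_v$ moves the preferred candidate $p$ up by $s_v$ positions in each vote $v$. Its cost is $\sum_v\pi_v(s_v)$, where the \emph{price functions} $\pi_v$ are nondecreasing and integer-valued, with $\pi_v(0)=0$. We speak of \emph{unit prices} if $\pi_v(j)=j$ for all $v$ and $j$.

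\begin{definition}
An instance $I$ of \SB{} consists of an election, a candidate $p$, a committee size $k$, and price functions. A shift action is \emph{successful} if, after it is applied, some winning committee contains $p$. The least cost of a successful action is $\opt(I)$. In the decision variant we also get a budget $B$ and ask whether $\opt(I)\le B$.
\end{definition}

A committee that does not contain $p$ is a \emph{rival}. Let $\score_{\vec s}(W)$ be the score of committee $W$ after applying $\vec s$, and let $\sigma(\vec s)=\max_{W\ni p}\score_{\vec s}(W)$. Then $\vec s$ is successful if and only if no rival has score above $\sigma(\vec s)$. Shifting $p$ never lowers the score of a committee that contains $p$, and never raises the score of a rival. We refer to this fact as \emph{monotonicity}. We write $\vec s\vee\vec s\,'$ for the coordinatewise maximum of two actions; its cost is at most the sum of their costs.

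Table~\ref{tab} lists our results. Section~\ref{sec:general} contains the algorithms and the two election constructions behind the lower bounds. Section~\ref{sec:fixed} deals with polynomial-time algorithms for fixed $k$, and Section~\ref{sec:oracle} with algorithms that use a SAT oracle.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
setting & Borda-CC & Approval-CC & source\\
\hline\hline
$k=1$ & PTAS & $\p$ & \cite{FMS21,EFS09}\\
\hline
fixed $k\ge2$, achievable ratio & $k\ln m+2$ & $(k-1)\ln m+2$ & Thm.~\ref{thm:greedy}\\
fixed $k\ge2$, $\np$-hard ratio & $(1-\varepsilon)k\ln m$ & $(1-\varepsilon)(k-1)\ln m$ & Thm.~\ref{thm:fixed}\\
\hline
$k$ in the input, $\stwo$-hard ratio & $k^{1-\varepsilon}$ & $k^{1-\varepsilon}$ (each $t\ge2$) & Thm.~\ref{thm:sigma}\\
\hline
SAT oracle, ratio $\rho$, possible in & \multicolumn{2}{c|}{$m^{O(k/\rho)}|I|^{O(1)}$ (randomized)} & Thm.~\ref{thm:oracle}\\
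SAT oracle, ratio $\rho$, impossible in & \multicolumn{2}{c|}{$|I|^{o(k/\rho)}$ (under Hypothesis~\ref{hyp})} & Thm.~\ref{thm:tradeoff}\\
\hline
\end{tabular}
\caption{Approximability of \SB{} under the CC rules. The algorithms work for arbitrary prices and the lower bounds hold for unit prices.}\label{tab}
\end{table}

\section{General Results}\label{sec:general}

We start with the two algorithms. The first one separates raising the score of $p$'s committee from lowering the scores of the rivals. It handles the latter task by greedy covering, as Caragiannis et al.~\cite{CCF12} do for Dodgson scores.

\begin{theorem}\label{thm:greedy}
For arbitrary prices, \SB{} can be approximated in time $m^{O(k)}|I|^{O(1)}$ within $k\ln m+2$ for Borda-CC, and within $(k-1)\ln m+2$ for Approval-CC.
\end{theorem}

\begin{proof}
Let $\vec s^{\,*}$ be an optimal action. We guess a committee $W\ni p$ that wins after $\vec s^{\,*}$, and its score $\sigma^*\le nm$. By dynamic programming over the voters and the score collected so far, we find a cheapest action $\vec s\,'$ with $\score_{\vec s\,'}(W)\ge\sigma^*$. It costs at most $\opt(I)$.

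A shift within one vote lowers a rival's score by at most one. We say that a pair $(v,j)$ \emph{hurts} a rival $T$ if shifting $p$ by $j$ positions in vote $v$ lowers the score of $T$. We give this pair weight $\pi_v(j)$. For a set $Y$ of pairs, let
\[
F(Y)=\sum_{T\text{ rival}}\min\bigl\{d_T,\ |\{v:\text{some }(v,j)\in Y\text{ hurts }T\}|\bigr\},
\]
where $d_T=\max\{0,\score_{\vec 0}(T)-\sigma^*\}$. The function $F$ is integer-valued, nondecreasing, and submodular, and $F(\emptyset)=0$. For such functions, Wolsey~\cite{Wol82} shows that the greedy algorithm finds a set maximizing $F$ whose weight is within a factor $1+\ln\Delta$ of the least possible, where $\Delta\ge1$ is any upper bound on the values of singletons.

The pairs $(v,s^*_v)$ attain the maximum $\sum_Td_T$ and have total weight $\opt(I)$. Keeping the longest shift that the greedy algorithm selects in each vote, we thus get an action $\vec s\,''$ of cost at most $(1+\ln\Delta)\opt(I)$ after which no rival has score above $\sigma^*$. By monotonicity, $\vec s\,'\vee\vec s\,''$ is successful.

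For Borda-CC we take $\Delta=m^k$. For Approval-CC, a pair $(v,j)$ hurts only rivals that contain the $t$-th candidate of $v$, so we take $\Delta=m^{k-1}$. We try all guesses and output the cheapest successful action found.
\end{proof}

The second algorithm repeatedly solves the problem exactly for a random sample of the rivals. Such sampling goes back to Clarkson~\cite{Cla95} and was used for \textsc{Set Cover} by Demaine et al.~\cite{DIMV14}. A randomized approximation algorithm with an $\np$ oracle for another $\stwo$ minimization problem was given by Dick and Umans~\cite{DU09}.

\begin{theorem}\label{thm:oracle}
For Borda-CC and Approval-CC with arbitrary prices, there is a randomized algorithm with a SAT oracle that, given $I$ and $\rho\in[k]$, finds a successful action of cost at most $\rho\cdot\opt(I)$ in time $m^{O(k/\rho)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Let $U(\vec s)$ be the set of rivals $T$ with $\score_{\vec s}(T)>\sigma(\vec s)$. By monotonicity, $U(\vec s\vee\vec s\,')\subseteq U(\vec s)\cap U(\vec s\,')$. The oracle lets us compute $\sigma(\vec s)$, after which membership in $U(\vec s)$ is decidable in polynomial time. Witnesses of an $\np$ relation can be sampled uniformly in expected polynomial time with a SAT oracle~\cite{BGP00}, so we can sample from $U(\vec s)$.

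We start with $\vec s=\vec0$ and perform $\rho$ rounds, stopping early if $U(\vec s)$ is empty. In each round we draw $h\ge m^{k/\rho}(n\ln m+\ln(6\rho))$ independent samples from $U(\vec s)$. We find a cheapest action $\vec s\,'$ after which some committee containing $p$ scores at least as much as every sampled rival. This is an $\np$ optimization problem, so the oracle solves it in time polynomial in $h$ and $|I|$. Every successful action is feasible for it, so $\vec s\,'$ costs at most $\opt(I)$. We replace $\vec s$ with $\vec s\vee\vec s\,'$.

No sample belongs to $U(\vec s\,')$, and there are at most $m^n$ actions. By the union bound, the probability that $|U(\vec s)\cap U(\vec s\,')|>m^{-k/\rho}|U(\vec s)|$ is at most $m^n\exp(-hm^{-k/\rho})\le1/(6\rho)$. There are fewer than $m^k$ rivals, so with probability at least $5/6$ none remains at the end. We abort after six times the bound on the expected running time, which adds at most $1/6$ to the failure probability.
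\end{proof}

All our lower bounds go through a many-valued version of the problem of finding a smallest unsatisfiable subformula.

\begin{definition}
A \emph{clause system} $\Phi$ consists of disjoint nonempty \emph{domains} $X_1,\dots,X_r$, a list $\calH$ of \emph{hard clauses}, and a nonempty list $\calO$ of \emph{optional clauses}. A clause is a subset of $X=X_1\cup\dots\cup X_r$. An \emph{assignment} is a set consisting of one element from each domain, and it \emph{satisfies} the clauses that it intersects. A set $S\subseteq\calO$ is a \emph{refutation} if no assignment satisfies all of $\calH\cup S$. We write $\val(\Phi)$ for the least size of a refutation ($\infty$ if there is none).
\end{definition}

In other words, each domain is a variable, and a clause is a disjunction of conditions on single variables. The next two lemmas turn assignments into rivals and optional clauses into voters worth bribing.

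\begin{lemma}\label{lem:app}
Given a clause system $\Phi$ with $r$ domains of size at most $u$, and an integer $K\ge1$, one can construct in time polynomial in $|\Phi|$, $u$, and $K$ a unit-price Approval-CC instance $I$ with $k=r+1$, $m=O(r^2u+K)$, and
\[
\min\{\val(\Phi),K\}\le\opt(I)\le\val(\Phi).
\]
\end{lemma}

\begin{proof}
Let $t=ru+1$. The candidates are the elements of $X$, two candidates $p$ and $b$, and dummies. We introduce the following voters.
\begin{enumerate}
\item There are $r+1$ \emph{seat voters}, who approve $X_1,\dots,X_r$, and $\{b\}$, respectively. They rank $p$ last.
\item For each hard clause $A$, one voter approves $A\cup\{p\}$.
\item For each optional clause $A$, one voter approves $A\cup\{b\}$, with $b$ in position $t$ and $p$ in position $t+1$.
\end{enumerate}
Each seat voter fills the rest of the top $t$ positions with private dummies, approved by nobody else. The other voters use a common pool of $t$ further dummies. There are also $K$ dummies that nobody approves.

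Consider an action that does not change the approval sets of the seat voters; every action of cost below $K$ is of this kind. Let $S$ be the set of optional clauses in whose votes $p$ moves. The only effect on the approval sets is that $p$ replaces $b$ in these votes.

Call a committee \emph{perfect} if it gets a point from every voter. The seat voters have disjoint approval sets, so a perfect committee consists of one member of each, and does not contain $p$. The committee formed by $p$, $b$, and one element from each of $X_1,\dots,X_{r-1}$ gets a point from all voters but one. Hence the action is successful if and only if there is no perfect committee.

A perfect committee stays perfect if we replace a private dummy with a non-dummy approved by the same seat voter. So, if one exists, then there is one of the form $T\cup\{b\}$, where $T$ is an assignment. Such a committee is perfect exactly if $T$ satisfies $\calH\cup S$. Thus the action is successful if and only if $S$ is a refutation. Its cost is at least $|S|$, and every $S$ can be obtained at cost $|S|$.
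\end{proof}

Borda scores require more care. A bribed voter takes only one point from a rival, so the effects of the order within a clause have to cancel exactly. Moreover, to obtain the constant in $k\ln m$ we cannot spend any seat on an auxiliary candidate.

\begin{lemma}\label{lem:borda}
Given a clause system $\Phi$ with $r\ge2$ domains of size at most $u$, and integers $K,\lambda\ge1$, one can construct in time polynomial in $|\Phi|$, $u$, $K$, and $\lambda$ a unit-price Borda-CC instance $I$ with $k=r$, $m=O((r^4+\lambda K)u)$, and
\[
\lambda u\cdot\min\{\val(\Phi),K\}\le\opt(I)\le(\lambda+1)u\cdot\val(\Phi).
\]
\end{lemma}

\begin{proof}
By cloning elements, we may assume that every domain has exactly $u$ of them. The \emph{penalty} of a committee is the sum of the positions of the voters' representatives; the committees with the least penalty win. Let $L=(\lambda+1)Ku$ and $\Lambda=r^2(r+1)(2u+4)$.

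\smallskip
\emph{The candidates.}\quad
We use the elements of $X$, a set $Q=\{q_1,\dots,q_r\}$ with $q_1=p$, and dummies, which may be reused in different votes. We describe each vote by a prefix of length $O(r^3u+L)$. The other candidates follow in any order, with $p$ last unless $p$ is in the prefix. We take enough dummies for $m$ to exceed every prefix length by more than $L$, and for there to be disjoint sets $D_1,\dots,D_{r+1}$ of $\Lambda$ dummies each. This gives the claimed bound on $m$.

\smallskip
\emph{The clause voters.}\quad
For $Y\subseteq X_i$, the \emph{block} $\langle Y\rangle$ consists of $u$ consecutive positions. The $a$-th of them holds the $a$-th element of $X_i$ if this element is in $Y$, and a dummy otherwise. An \emph{empty} block holds $u$ dummies. A sequence of blocks defines a \emph{pair} of votes. Both start with $q_2$ and continue with the blocks in the given order, but in the second vote each block is internally reversed.

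Suppose that the first block meeting an assignment $T$ is block number $g$, and that $T$ meets it in its $a$-th position. Then the penalty of $T$ in the pair is
\begin{equation}\label{eq:pair}
\bigl(1+(g-1)u+a\bigr)+\bigl(1+(g-1)u+u+1-a\bigr)=2ug-u+3 .
\end{equation}

Let $c=r^2+r+1+(\lambda+1)K$ and, for $f\in[r+1]$, let
\[
c_f=c-\sum_{j\in[r+1]\setminus\{f\}}\min\{j,f\}\ \ge\ r+1+(\lambda+1)K .
\]
For each clause $A$, hard or optional, write $A_i=A\cap X_i$. We introduce $r+1$ pairs:
\begin{align*}
\text{pair }j\in[r]\colon\quad&\langle A_1\rangle\cdots\langle A_{j-1}\rangle\,\langle X_j\setminus A_j\rangle\ \text{(empty blocks)}\ \langle A_j\rangle,\\
\text{pair }r+1\colon\quad&\langle A_1\rangle\cdots\langle A_r\rangle\ \text{(empty blocks)}\ \langle X_1\setminus A_1\rangle,
\end{align*}
where pair $j$ has $c_j$ blocks in total, for each $j\in[r+1]$.

Consider an assignment $T$. Let $f$ be the least index with $T\cap A_f\ne\emptyset$, or $f=r+1$ if $T$ violates $A$. In pair $j\ne f$, the first block that meets $T$ has number $\min\{j,f\}$. In pair $f$ it has number $c_f$. These numbers sum up to $c$, so by~\eqref{eq:pair} all assignments get the same total penalty from the $r+1$ pairs.

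We call the first vote of pair $r+1$ the \emph{special vote} of $A$. In this vote, an assignment that violates $A$ is represented in the last block, and one that satisfies $A$ is represented in the first $r$ blocks. At least $L$ dummies separate these two areas. We now modify the special vote:
\begin{enumerate}
\item If $A$ is hard, then we insert one more dummy in front of the last block.
\item If $A$ is optional, then we append $\lambda u$ dummies, followed by $p$, to the prefix.
\end{enumerate}
Committee $Q$ has penalty $2$ in each pair. Thus, over all clause voters, the penalty of an assignment exceeds that of $Q$ by $\Gamma$ plus the number of hard clauses that it violates, where $\Gamma\ge u+1$ does not depend on the assignment.

\smallskip
\emph{The balancing voters.}\quad
In the two votes
\[
X_1\pref q_2\qquad\text{and}\qquad\revnot{X_1}\pref(e\text{ dummies})\pref q_2,
\]
the penalty of $Q$ exceeds that of every assignment by $u+1+e$. We add these two votes $\lfloor(\Gamma+1)/(u+1)\rfloor$ times, once with $e=(\Gamma+1)\bmod(u+1)$ and otherwise with $e=0$. In total they give $Q$ a penalty that is higher by $\Gamma+1$.

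\smallskip
\emph{The frame voters.}\quad
A \emph{frame} contains, for all $i,j\in[r]$ and $\ell\in[r+1]$, the four votes
\[
q_j\pref X_i\pref D_\ell,\qquad q_j\pref\revnot{X_i},\qquad X_i\pref q_2,\qquad\revnot{X_i}\pref q_2 .
\]
Committee $Q$ and every assignment have penalty $2u+4$ in these four votes, and so $\Lambda$ in the frame. Any other committee of size $r$ misses some $q_j$, some $X_i$, and some $D_\ell$. It then misses a whole prefix of length greater than $\Lambda$, so its penalty in the frame is at least $\Lambda+1$. We add $mn'+1$ frames, where $n'$ is the number of clause and balancing voters.

\smallskip
\emph{Correctness.}\quad
Call an action \emph{short} if it shifts $p$ by at most $L$ positions in every vote. A short action changes no prefix, except in the special votes of optional clauses, and there $p$ does not reach the first $r$ blocks. In particular, it does not change the penalty of $Q$. Because of the frames, every committee that is neither $Q$ nor an assignment has a higher penalty than $Q$ after the action. For an assignment $T$, the penalty of $T$ minus that of $Q$ is $\nu(T)-1$. Here $\nu(T)$ counts the hard clauses that $T$ violates, and the optional clauses that $T$ violates and in whose special votes $p$ passes the representative from $T$. Thus a short action is successful if and only if $\nu(T)\ge1$ for every assignment $T$.

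Given a refutation $S$, we shift $p$ by $(\lambda+1)u$ positions in the special vote of each clause from $S$. This action is short, and $p$ passes the whole last block in these votes, so it is successful. This proves the upper bound.

Conversely, a successful action of cost below $\lambda uK$ is short. Let $S$ consist of the optional clauses in whose special votes it shifts $p$ by more than $\lambda u$ positions. In the other special votes of optional clauses $p$ passes only dummies, so an assignment $T$ satisfying $\calH\cup S$ would have $\nu(T)=0$. Hence $S$ is a refutation, and the cost is at least $\lambda u\cdot\val(\Phi)$.
\end{proof}

\section{Committees of Fixed Size}\label{sec:fixed}

For fixed $k$, winners can be computed in polynomial time. We show that Theorem~\ref{thm:greedy} is nonetheless optimal, including the leading constant.

\begin{theorem}\label{thm:fixed}
For each fixed $k\ge2$ and $\varepsilon\in(0,1)$, \SB{} with unit prices and committee size $k$ is $\np$-hard to approximate within $(1-\varepsilon)k\ln m$ for Borda-CC, and within $(1-\varepsilon)(k-1)\ln m$ for Approval-CC.
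\end{theorem}

We need two known results. A \textsc{Label Cover} instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a partial function $\psi_e\colon\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\psi_e$ maps the label of its left endpoint to that of its right endpoint. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

\begin{proposition}[{Dinur and Steurer~\cite[Corollary~1.4]{DS14}}]\label{prop:lc}
For \textsc{Label Cover} instances with at most $N$ vertices, edges, and labels, it is $\np$-hard to distinguish value $1$ from value at most $(\log N)^{-3}$.
\end{proposition}

\begin{proposition}[Naor, Schulman, and Srinivasan~\cite{NSS95}; see also~\cite{Fei98}]\label{prop:nss}
Fix $d\ge2$. Given $N\ge\ell\ge2$, one can construct a family $Z$ of at most $(\frac{d}{d-1})^\ell\ell^{O(\log\ell)}\log N$ functions from $[N]$ to $[d]$, in time polynomial in $N$ and this bound, with the following property. If one value is forbidden at each of at most $\ell$ distinct points of $[N]$, then some function in $Z$ avoids all the forbidden values.
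\end{proposition}

For $r=1$, the next lemma is essentially the known hardness of \textsc{Set Cover}~\cite{Fei98,Mos15,DS14}. In that proof, an uncovered element has to avoid one part in each of many partitions. We let each of the $r$ variables take care of a $1/r$ fraction of these partitions. All variables store how the work is divided, which takes few bits.

\begin{lemma}\label{lem:log}
Fix $r\ge1$ and $\delta\in(0,1/3)$. Given an integer $u$ in unary, a clause system $\Phi$ with $r$ domains of size at most $u$, and a positive integer $M\le u^\delta$, it is $\np$-hard to distinguish $\val(\Phi)\le M$ from $\val(\Phi)>(1-3\delta)rM\ln u$.
\end{lemma}

\begin{proof}
We reduce from the problem in Proposition~\ref{prop:lc}. We assume that $N$ is sufficiently large and, by adding unused labels, that $\Sigma=[N]$. Fix an integer $d\ge1+1/\delta$, let
\[
\ell=\bigl\lceil d(3d+r+1)\delta^{-1}\ln N\bigr\rceil,
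\]
and let $Z$ be the family from Proposition~\ref{prop:nss}. Let $G$ be the set of nondecreasing functions from $\Sigma$ to $[r]$.

For each left vertex we create $N$ times as many \emph{copies} as its degree. Let $M\le N^2$ be the total number of copies. A \emph{test} is a sequence $\tau=((e_1,a_1),\dots,(e_d,a_d))$, where the edges $e_j$ have a common right endpoint, each $a_j$ is a copy of the left endpoint of $e_j$, and $a_1,\dots,a_d$ are distinct.

\smallskip
\emph{The clause system.}\quad
Domain $X_i$ consists of the tuples $(i,\tau,g,z)$, where $\tau$ is a test, $g\in G$, and $z\in Z$. We call $(\tau,g)$ the \emph{header} of the tuple. For each header and each $i\ge2$, a hard clause says that the element from $X_1$ has a different header or the element from $X_i$ has this one. Thus the assignments satisfying $\calH$ can be written as $(\tau,g,z_1,\dots,z_r)$.

For each copy $a$ and each label $\alpha$ there is an optional clause $A_{a,\alpha}$. A tuple $(i,\tau,g,z)$ lies \emph{outside} $A_{a,\alpha}$ exactly if the following three conditions hold:
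\begin{enumerate}
\item $a=a_j$ for some (necessarily unique) $j\in[d]$,
\item $\beta=\psi_{e_j}(\alpha)$ is defined, and
\item $g(\beta)\ne i$ or $z(\beta)=j$.
\end{enumerate}
Hence $(\tau,g,z_1,\dots,z_r)$ violates $A_{a,\alpha}$ if and only if the first two conditions hold and $z_{g(\beta)}(\beta)=j$.

\smallskip
\emph{The size.}\quad
There are at most $N^{3d}$ tests, $|G|\le N^r$, and $\ln|Z|\le\ell/(d-1)+\ln N$. Therefore
\[
\ln|X_i|\le\frac{\ell}{d-1}+(3d+r+1)\ln N\le(1+2\delta)\frac{\ell}{d}.
\]
We set $u=\lfloor\exp((1+2\delta)\ell/d)\rfloor$. Since $\ell=O(\log N)$, the construction takes polynomial time. We have $M\le N^2\le\exp(\delta\ell/d)\le u^\delta$ and $(1-3\delta)\ln u\le(1-\delta)\ell/d$.

\smallskip
\emph{Completeness.}\quad
Suppose that a labeling satisfies all edges. For each copy $a$ we choose $A_{a,\alpha}$, where $\alpha$ is the label of the original vertex. Consider an assignment $(\tau,g,z_1,\dots,z_r)$. Let $\beta$ be the label of the common right endpoint in $\tau$, and let $j=z_{g(\beta)}(\beta)$. The assignment violates the clause chosen for $a_j$. Hence $\val(\Phi)\le M$.

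\smallskip
\emph{Soundness.}\quad
Suppose that the value is at most $(\log N)^{-3}$, and let $S$ be a set of at most $(1-\delta)Mr\ell/d$ optional clauses. It suffices to show that $S$ is not a refutation. Let $S(a)=\{\alpha:A_{a,\alpha}\in S\}$.

Pick a right vertex with probability proportional to its degree. Independently for each $j\in[d]$, pick a uniformly random edge $e_j$ at this vertex and a uniformly random copy $a_j$ of its left endpoint. Each $a_j$ is uniform among all $M$ copies. By Markov's inequality, with probability at least $\delta$ we have
\begin{equation}\label{eq:light}
|S(a_1)|+\dots+|S(a_d)|\le r\ell .
\end{equation}
The probability that two of the copies coincide is at most $d^2/N$.

Let $B_j=\psi_{e_j}(S(a_j))$. For $j\ne j'$, let $\xi$ be the probability that $B_j\cap B_{j'}\ne\emptyset$ and both $S(a_j)$ and $S(a_{j'})$ have size at most $r\ell$. To bound $\xi$, we label all vertices independently at random. A left vertex picks a random copy $a$ of itself and takes a random label from $S(a)$. A right vertex picks a random incident edge $e'$, a random copy $a'$ of its left endpoint, and a random $\alpha'\in S(a')$, and takes the label $\psi_{e'}(\alpha')$. If a step is impossible, then the vertex takes any label. For a uniformly random edge $e$, the tuple $(e,a,e',a')$ given by the choices of its endpoints is distributed as $(e_j,a_j,e_{j'},a_{j'})$. So $e$ is satisfied with probability at least $\xi/(r\ell)^2$, and
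\[
\xi\le(r\ell)^2(\log N)^{-3}=O(1/\log N).
\]

For large $N$ we have $d^2/N+d^2\xi<\delta$. Thus there is a test $\tau$ for which~\eqref{eq:light} holds and $B_1,\dots,B_d$ are pairwise disjoint. Their union has at most $r\ell$ labels, so some $g\in G$ maps at most $\ell$ of them to each $i\in[r]$. By Proposition~\ref{prop:nss}, for each $i$ there is a $z_i\in Z$ such that $z_i(\beta)\ne j$ whenever $\beta\in B_j$ and $g(\beta)=i$. The assignment $(\tau,g,z_1,\dots,z_r)$ satisfies $\calH\cup S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For Borda-CC, we take a clause system from Lemma~\ref{lem:log} with $r=k$, and apply Lemma~\ref{lem:borda} with $K=\lceil rM\ln u\rceil$ and $\lambda=\lceil1/\delta\rceil$. Then $m=O(u^{1+\delta}\ln u)$. As $u$ grows with $N$, we may assume that $m\le u^{1+2\delta}$. For yes-instances we have $\opt(I)\le(\lambda+1)uM$, and for no-instances $\opt(I)>\lambda u(1-3\delta)kM\ln u$. The ratio of these bounds is at least
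\[
\frac{1-3\delta}{(1+\delta)(1+2\delta)}\,k\ln m,
\]
which exceeds $(1-\varepsilon)k\ln m$ for small $\delta$.

For Approval-CC, we take $r=k-1$ and apply Lemma~\ref{lem:app} with $K=\lceil rM\ln u\rceil$. Again $m\le u^{1+2\delta}$, and the two bounds are $M$ and $(1-3\delta)(k-1)M\ln u$.
\end{proof}

\section{Large Committees and SAT Oracles}\label{sec:oracle}

If $k$ is part of the input, then it is $\np$-hard to tell whether $\opt(I)=0$, so no ratio is achievable in polynomial time unless $\p=\np$. A SAT oracle removes this obstacle: by Theorem~\ref{thm:oracle}, ratio $\lceil\varepsilon k\rceil$ is then achievable in randomized polynomial time for each fixed $\varepsilon>0$. We first show that the exponent of $k$ in this ratio cannot be lowered unless the polynomial hierarchy collapses.

\begin{theorem}\label{thm:sigma}
For Borda-CC, and for $t$-Approval-CC with each fixed $t\ge2$, \SB{} is $\stwo$-complete. For each $\varepsilon\in(0,1)$ it is $\stwo$-hard to approximate within $k^{1-\varepsilon}$. Both claims hold even for unit prices.
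\end{theorem}

\begin{proof}
The problem is in $\stwo$ because it asks whether there are an action within the budget and a committee $W\ni p$ such that no committee scores more than $W$ after the action.

For hardness we use \textsc{Succinct Set Cover}. Given 3-DNF formulas $\varphi_1,\dots,\varphi_h$ of total size $N$, it asks for the least number of them whose disjunction is a tautology. For each $\delta>0$ it is $\stwo$-hard to distinguish an optimum of at most $B$ from one above $N^{1-\delta}B$~\cite{Uma99,TUZ07}. We may assume that $1\le B\le N$. Let $K=N^2+1$.

We add selector variables $w_1,\dots,w_h$ and form a clause system $\Phi$ with a domain $\{y,\neg y\}$ for each of the $r=O(N)$ variables $y$, old or new. For each term of each $\varphi_i$, a hard clause consists of $\neg w_i$ and the negations of the literals of this term. The optional clauses are $\{w_1\},\dots,\{w_h\}$. A set of them is a refutation exactly if the disjunction of the corresponding formulas is a tautology. Note that $\calH$ is satisfiable, by setting all selectors to false.

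\smallskip
\emph{Borda-CC.}\quad
Lemma~\ref{lem:borda} with $\lambda=1$ gives a gap of $N^{1-\delta}/2$ with $k=O(N)$.

\smallskip
\emph{$t$-Approval-CC.}\quad
We apply the textbook reduction to \textsc{Vertex Cover}~\cite{GJ79} to $\calH$. The graph has an edge $\{y,\neg y\}$ for each variable. For each hard clause $A$ it has a clique on $|A|$ new vertices, joined by a matching to the literals of $A$. Every vertex cover has at least $\kappa=r+\sum_{A\in\calH}(|A|-1)$ vertices. The sets of literals in the covers of size $\kappa$ are exactly the assignments satisfying $\calH$, and so such a cover exists.

The candidates are the vertices, $p$, $b$, $b'$, and dummies, and we set $k=\kappa+2=O(N)$. For each edge, one voter approves its endpoints. One voter approves $b$ and one approves $b'$. All these voters rank $p$ last. For each $i\in[h]$, a \emph{selector voter} approves $w_i$ and $b$, with $b$ in position $t$ and $p$ in position $t+1$. All approval sets are filled up to size $t$ with private dummies, and $K$ further dummies are approved by nobody.

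Consider an action that changes the approval sets of selector voters only, as every action of cost below $K$ does. Let $S$ be the set of optional clauses in whose selector votes $p$ replaces $b$. Suppose that there is a perfect committee, i.e., one that gets a point from every voter. We replace each private dummy in it with a vertex, $b$, or $b'$ approved by the same voter. The resulting set has size at most $\kappa+2$ and contains $b$, $b'$, and a vertex cover. Hence the committee does not contain $p$, the cover has size $\kappa$, and the cover contains $w_i$ for each $\{w_i\}\in S$. Conversely, such a cover together with $b$ and $b'$ is a perfect committee. So a perfect committee exists exactly if $S$ is not a refutation.

Any cover of size $\kappa$, together with $b$ and $p$, gets a point from all voters but one. Thus the action is successful if and only if $S$ is a refutation. It follows that $\min\{\val(\Phi),K\}\le\opt(I)\le\val(\Phi)$, which gives a gap of $N^{1-\delta}$.

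In both cases the gap is at least $k^{1-\varepsilon}$ for $\delta=\varepsilon/2$ and large $N$.
\end{proof}

The remaining case, $1$-Approval-CC, is the SNTV rule, for which the problem is in $\p$~\cite{BFNT16}.

Theorem~\ref{thm:sigma} does not exclude ratios such as $k/\log k$, nor does it tell us the right running time for a given ratio. Under Hypothesis~\ref{hyp} we can settle both questions.

\begin{theorem}\label{thm:tradeoff}
Assume Hypothesis~\ref{hyp}. There are constants $c,C>0$ such that the following holds for Borda-CC and Approval-CC, and for all fixed integers $\rho\ge1$ and $k\ge C\rho$. No randomized algorithm with a SAT oracle approximates \SB{} with unit prices and committee size $k$ within $\rho$ in time $O(|I|^{ck/\rho})$.
\end{theorem}

As in the work of Umans~\cite{Uma99}, we make the briber buy a redundant encoding of $x$, so that a $\rho$ times larger budget encodes only few strings. The difficulty is that an assignment, which has to defeat all these strings, may carry only $O(\rho N)$ bits. We therefore let the assignment choose one copy of the data and, after that, one hash function.

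\begin{lemma}\label{lem:hash}
Fix positive integers $\rho$ and $d$. Given a 3-CNF formula $\varphi(x,y)$ with $|x|=|y|=N$, where $N$ is a sufficiently large multiple of $d$, one can construct a clause system $\Phi$ with at most $14\rho d$ domains, and a positive integer $B=O(N)$, such that:
\begin{enumerate}
\item if $\varphi(x,\cdot)$ is unsatisfiable for some $x$, then $\val(\Phi)\le B$, and
\item otherwise $\val(\Phi)>\rho B$.
\end{enumerate}
The construction takes time $2^{O(N/d)}$, with an absolute constant in the exponent.
\end{lemma}

\begin{proof}
We assume that $\varphi$ has no repeated clauses, so that it has $O(N^3)$ of them. We split each string $x\in\{0,1\}^N$ into \emph{pieces} $x[1],\dots,x[d]$ from $\Omega=\{0,1\}^{N/d}$. Let $a=4\rho d$ and let $q$ be a prime with $Na^{2d}<q\le2Na^{2d}$. Let $J=\lfloor q/d\rfloor\ge q/(2d)$ and $B=2q$.

For $\theta\in\mathbb F_q$, let $h_\theta(x)=\sum_{j=1}^Nx_j\theta^{j-1}\in\mathbb F_q$. Two distinct strings have the same hash for fewer than $N$ values of $\theta$. Grouping the terms by pieces, we write $h_\theta(x)=\sum_{i=1}^dh_{\theta,i}(x[i])$.

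\smallskip
\emph{The variables.}\quad
We use the following $2+8\rho d+4\rho\le14\rho d$ variables:
\begin{enumerate}
\item an index $\eta\in[J]$ and a point $\theta\in\mathbb F_q$,
\item \emph{data slots} $w_1,\dots,w_a\in[d]\times\Omega$,
\item \emph{hash slots} $z_1,\dots,z_{4\rho}\in\mathbb F_q$, and
\item for each $\ell\in[4\rho]$, the $d$ pieces of a string $y^\ell\in\{0,1\}^N$.
\end{enumerate}
An assignment \emph{lists} a string $x$ if for each $i\in[d]$ some data slot holds $(i,x[i])$. It lists at most $a^d$ strings.

\smallskip
\emph{The hard clauses.}\quad
These express the following condition:
\begin{equation}\label{eq:star}
\text{if $x$ is listed and $h_\theta(x)=z_\ell$, then $\varphi(x,y^\ell)$ is true.}
\end{equation}
The condition fails if and only if there are an index $\ell$, a clause $\chi$ of $\varphi$, distinct $j_1,\dots,j_d\in[a]$, and $\theta_0,v_1,\dots,v_d\in\mathbb F_q$ such that:
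\begin{enumerate}
\item $\theta=\theta_0$ and $z_\ell=v_1+\dots+v_d$,
\item for each $i$, slot $w_{j_i}$ holds a pair $(i,\omega)$ such that $h_{\theta_0,i}(\omega)=v_i$ and $\omega$, read as the $i$-th piece of $x$, makes no literal of $\chi$ true, and
\item for each $i$, the $i$-th piece of $y^\ell$ makes no literal of $\chi$ true.
\end{enumerate}
For each choice of the parameters, this is a conjunction of conditions on single variables, and we add its negation as a hard clause. The number of choices is polynomial in $N$ for fixed $\rho$ and $d$, so it is at most $2^{N/d}$ for large $N$.

\smallskip
\emph{The optional clauses.}\quad
For all $\eta_0\in[J]$ and $(i,\omega)\in[d]\times\Omega$, the \emph{data clause} $(\eta_0,i,\omega)$ says that $\eta\ne\eta_0$ or some data slot holds $(i,\omega)$. For all $\theta_0,v\in\mathbb F_q$, the \emph{hash clause} $(\theta_0,v)$ says that $\theta\ne\theta_0$ or some hash slot holds $v$. There are at most $q2^{N/d}+q^2$ optional clauses, and every domain has size at most $\max\{q,d2^{N/d}\}$. This gives the claimed running time.

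\smallskip
\emph{Completeness.}\quad
Suppose that $\varphi(x,\cdot)$ is unsatisfiable. We take the data clauses $(\eta_0,i,x[i])$ for all $\eta_0$ and $i$, and the hash clauses $(\theta_0,h_{\theta_0}(x))$ for all $\theta_0$. These are $Jd+q\le B$ clauses. An assignment that satisfies them lists $x$ and has $h_\theta(x)$ in a hash slot, so it violates~\eqref{eq:star}.

\smallskip
\emph{Soundness.}\quad
Suppose that $\varphi(x,\cdot)$ is satisfiable for every $x$, and let $S$ consist of at most $2\rho q$ optional clauses. Some index occurs in at most $2\rho q/J\le a$ data clauses of $S$. We set $\eta$ to this index, put the pairs $(i,\omega)$ of these clauses into the data slots, and fill the remaining data slots arbitrarily. This satisfies all data clauses of $S$ and fixes the set $P$ of listed strings.

The function $h_\theta$ fails to be injective on $P$ for at most $Na^{2d}/2<q/2$ points $\theta$. Also, fewer than $q/2$ points occur as $\theta_0$ in more than $4\rho$ hash clauses of $S$. We set $\theta$ to a point of neither kind, and fill the hash slots so that all hash clauses of $S$ are satisfied. For each $\ell$ there is at most one $x\in P$ with $h_\theta(x)=z_\ell$. If there is one, then we choose $y^\ell$ so that $\varphi(x,y^\ell)$ is true; otherwise we choose it arbitrarily. Now~\eqref{eq:star} holds, so $S$ is not a refutation.
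\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $k\ge29\rho$ and $d=\lfloor k/(29\rho)\rfloor\ge k/(58\rho)$. Given $\varphi$, we add fewer than $d$ unused variables to each of $x$ and $y$ to make $N$ a multiple of $d$. We apply Lemma~\ref{lem:hash} with $2\rho$ in place of $\rho$, and obtain at most $28\rho d\le k-1$ domains. We add one-element domains until there are $k$ of them (for Borda-CC) or $k-1$ of them (for Approval-CC). Let $u$ be the largest domain size and let $K=2\rho B+1$.

For Borda-CC, Lemma~\ref{lem:borda} with $\lambda=1$ gives $\opt(I)\le2uB$ for yes-instances and $\opt(I)\ge uK>\rho\cdot2uB$ for no-instances. For Approval-CC, Lemma~\ref{lem:app} gives $\opt(I)\le B$ and $\opt(I)\ge K>\rho B$, respectively. In both cases a $\rho$-approximation tells the two apart.

There is an absolute constant $c_0$ such that, for large $N$, both $|I|$ and the time needed to construct $I$ are at most $2^{c_0N/d}$. Let $\gamma$ be the constant from Hypothesis~\ref{hyp}, and set $C=\max\{29,58c_0/\gamma\}$ and $c=\gamma/(58c_0)$. For $k\ge C\rho$, the construction takes time at most $2^{\gamma N}$, and $|I|^{ck/\rho}\le2^{58cc_0N}=2^{\gamma N}$. An algorithm as in the statement would thus contradict the hypothesis.
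\end{proof}

\begin{corollary}\label{cor}
Consider Borda-CC or Approval-CC, and randomized algorithms with a SAT oracle. For each fixed $\varepsilon\in(0,1)$, ratio $\lceil\varepsilon k\rceil$ is achievable in polynomial time. Under Hypothesis~\ref{hyp}, no ratio $\rho(k)=o(k)$ is achievable in time $f(k)|I|^{O(1)}$ for any function $f$, even for unit prices.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:oracle}. For the second one, we fix $k$ so large that $k\ge C\lceil\rho(k)\rceil$ and $ck/\lceil\rho(k)\rceil$ exceeds the exponent of the running time, and we apply Theorem~\ref{thm:tradeoff}.
\end{proof}

\section{Conclusion}

We have shown that \SB{} under the Chamberlin-Courant rules stays hard when winner determination is not an issue, and we have measured how hard. Unless $\p=\np$, the PTAS for the Borda rule does not extend even to two seats, where the threshold is already $2\ln m$. Our results also bear on the integer linear program of Bredereck et al.~\cite{BFNT16}, which compares $p$'s committee with all the others. In exchange for a factor of $\rho$ in the cost, one can work with samples of $m^{k/\rho}|I|^{O(1)}$ rivals. Under Hypothesis~\ref{hyp}, no way of using a solver improves this exponent by more than a constant factor for Borda-CC or Approval-CC.

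Several questions remain. The approval parts of Theorems~\ref{thm:fixed} and~\ref{thm:tradeoff} use long approval sets, and we do not know the approximation threshold when both $t$ and $k$ are fixed. It would also be interesting to remove the randomness from Theorem~\ref{thm:oracle}, and to find the exact constant in its exponent.

{\small
\begin{thebibliography}{99}

\bibitem{BGP00}
M.~Bellare, O.~Goldreich, and E.~Petrank.
Uniform generation of NP-witnesses using an NP-oracle.
\emph{Information and Computation}, 163(2):510--526, 2000.

\bibitem{BFNT16}
R.~Bredereck, P.~Faliszewski, R.~Niedermeier, and N.~Talmon.
Complexity of shift bribery in committee elections.
In \emph{Proceedings of AAAI~'16}, pages 2452--2458, 2016. Full version: arXiv:1601.01492.

\bibitem{CCF12}
I.~Caragiannis, J.~Covey, M.~Feldman, C.~Homan, C.~Kaklamanis, N.~Karanikolas, A.~Procaccia, and J.~Rosenschein.
On the approximability of Dodgson and Young elections.
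\emph{Artificial Intelligence}, 187--188:31--51, 2012.

\bibitem{CC83}
J.~Chamberlin and P.~Courant.
Representative deliberations and representative decisions: Proportional representation and the Borda rule.
\emph{American Political Science Review}, 77(3):718--733, 1983.

\bibitem{Cla95}
K.~Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem{DIMV14}
E.~Demaine, P.~Indyk, S.~Mahabadi, and A.~Vakilian.
On streaming and communication complexity of the set cover problem.
In \emph{Proceedings of DISC~'14}, 2014.

\bibitem{DU09}
K.~Dick and C.~Umans.
Improved inapproximability factors for some $\Sigma_2^p$ minimization problems.
ECCC Report TR09-107, 2009.

\bibitem{DS14}
I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In \emph{Proceedings of STOC~'14}, 2014. Numbering as in arXiv:1305.1979.

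\bibitem{EF10}
E.~Elkind and P.~Faliszewski.
Approximation algorithms for campaign management.
In \emph{Proceedings of WINE~'10}, pages 473--482, 2010.

\bibitem{EFS09}
E.~Elkind, P.~Faliszewski, and A.~Slinko.
Swap bribery.
In \emph{Proceedings of SAGT~'09}, pages 299--310, 2009.

\bibitem{FMS21}
P.~Faliszewski, P.~Manurangsi, and K.~Sornat.
Approximation and hardness of Shift-Bribery.
\emph{Artificial Intelligence}, 298:103520, 2021.

\bibitem{FST17}
P.~Faliszewski, P.~Skowron, and N.~Talmon.
Bribery as a measure of candidate success: Complexity results for approval-based multiwinner rules.
In \emph{Proceedings of AAMAS~'17}, pages 6--14, 2017.

\bibitem{Fei98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{FHHN19}
Z.~Fitzsimmons, E.~Hemaspaandra, A.~Hoover, and D.~Narv\'aez.
Very hard electoral control problems.
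In \emph{Proceedings of AAAI~'19}, 2019.

\bibitem{GJ79}
M.~Garey and D.~Johnson.
\emph{Computers and Intractability}.
W.~H. Freeman, 1979.

\bibitem{Haa16}
R.~de Haan.
Complexity results for manipulation, bribery and control of the Kemeny procedure in judgment aggregation.
arXiv:1608.02406, 2016.

\bibitem{HS17}
R.~de Haan and S.~Szeider.
Parameterized complexity classes beyond para-NP.
\emph{Journal of Computer and System Sciences}, 87:16--57, 2017.

\bibitem{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{BL11}
T.~Lu and C.~Boutilier.
Budgeted social choice: From consensus to personalized decision making.
In \emph{Proceedings of IJCAI~'11}, pages 280--286, 2011.

\bibitem{LY94}
C.~Lund and M.~Yannakakis.
On the hardness of approximating minimization problems.
\emph{Journal of the ACM}, 41(5):960--981, 1994.

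\bibitem{Mos15}
D.~Moshkovitz.
The projection games conjecture and the NP-hardness of $\ln n$-approximating Set-Cover.
\emph{Theory of Computing}, 11(7):221--235, 2015.

\bibitem{NSS95}
M.~Naor, L.~Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
In \emph{Proceedings of FOCS~'95}, pages 182--191, 1995.

\bibitem{PRZ08}
A.~Procaccia, J.~Rosenschein, and A.~Zohar.
On the complexity of achieving proportional representation.
\emph{Social Choice and Welfare}, 30(3):353--362, 2008.

\bibitem{SDM20}
C.~Sonar, P.~Dey, and N.~Misra.
On the complexity of winner verification and candidate winner for multiwinner voting rules.
In \emph{Proceedings of IJCAI~'20}, 2020.

\bibitem{TUZ07}
A.~Ta-Shma, C.~Umans, and D.~Zuckerman.
Lossless condensers, unbalanced expanders, and extractors.
\emph{Combinatorica}, 27(2):213--240, 2007.

\bibitem{Uma99}
C.~Umans.
Hardness of approximating $\Sigma_2^p$ minimization problems.
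In \emph{Proceedings of FOCS~'99}, pages 465--474, 1999.

\bibitem{Wol82}
L.~Wolsey.
An analysis of the greedy algorithm for the submodular set covering problem.
\emph{Combinatorica}, 2(4):385--393, 1982.

\end{thebibliography}
}

\end{document}
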